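\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Proof of the Square Logarithmic Regret Bound\\ for the Deep Upper Confidence Bound Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Contextual multi-armed bandits (CMAB) model repeated choices made with side information. Rawson and Freeman proposed the Deep UCB1 algorithm, which predicts rewards with averages of neural networks, and stated an $O(\ln^2 n)$ regret bound for it on Weak CMAB problems. We give a one-page proof that does not treat the exploration bonus as a confidence radius. It rests on one inequality: up to a summable error, the probability of a wrong choice is at most twice the probability of choosing a rarely played arm. We assume only what the original analysis assumes, including a bias condition that appears in its appendix, and we show that this condition cannot be omitted. The proof covers every bound on the network outputs and requires no tuning of the algorithm.

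\medskip
\noindent\textbf{Key Words:} Contextual Bandit, Upper Confidence Bound, Regret, Neural Network, Ensemble
\end{abstract}

\section{Introduction}

A system that selects information for a user learns only about the items it shows. It must keep trying unfamiliar items without spending too many choices on them. The contextual bandit is the standard model of this problem, and neural networks are natural predictors when the reward is a nonlinear function of the context. The Deep UCB1 algorithm of Rawson and Freeman \cite{RF21} adds an exploration bonus to an average of such networks. Their main theorem says that its regret after $n$ steps is $O(\ln^2 n)$ when one arm is better than the others by a sufficient margin.

In this work, we prove that theorem by counting. An arm is called saturated at time $t$ if it has been played a large multiple of $\ln^2t$ times. Unsaturated arms can be chosen only $O(\ln^2 n)$ times, and we show that the expected number of wrong choices is at most twice that number plus a constant. Predictions are measured against one fixed tolerance, and only the order of magnitude of the bonus matters.

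Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 gives the algorithm and the assumptions on its networks. Section 5 tests these assumptions on two examples, Section 6 states the regret bound, and Section 7 concludes. The proof is in the appendix.

\section{Previous Work}

The UCB1 strategy of Auer, Cesa-Bianchi and Fischer \cite{ACF02} plays the arm whose confidence interval reaches highest. In its analysis, a wrong choice means that one of two intervals has failed or that an interval is still wide. Krishnamurthy \cite{Kri25} gives a streamlined general form of this argument, and Liu, Bao and Song \cite{LBS26} apply it to general learned estimators. It requires the bonus to be a valid confidence radius.

The only earlier proof of the Deep UCB1 bound that we know is the original one \cite{RF21}, which follows the UCB1 pattern. It sums over all pairs of play counts and compares each prediction with its own expectation. It then converts these expectations to true rewards by tuning the length of the initial phase and an offset. Its tail bound $t^{-4}$ is Hoeffding's inequality for outputs in an interval of length one. For outputs in $[-M,M]$, as the theorem allows, the same step gives $t^{-1/M^2}$, which is not summable when $M\ge1$. This matters, because UCB with too small an exploration constant can have polynomial regret \cite{AMS09}.

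Thompson sampling is analyzed differently. Agrawal and Goyal \cite{AG12}, \cite{AG13} divide the arms into saturated and unsaturated ones. In \cite{AG13} they observe that an unsaturated arm is played with constant probability if the optimal arm is optimistic with constant probability. Kveton et al.\ \cite{Kve19} give a related decomposition for general randomized policies. Our counting step adapts the idea of Agrawal and Goyal, with the random context in place of the posterior sample. Random contexts are also known to supply exploration for greedy linear policies \cite{BBK21}. Ben Yahmed et al.\ \cite{BAJC26} analyze LinUCB without valid confidence sets by a different mechanism, the curvature of the action set.

\section{Contextual Bandits}

There are $K\ge2$ arms and, as in the regret analysis of \cite{RF21}, one is chosen per step. Let $H_t$ be the history before step $t$, including the networks trained so far. The context $X_t$ is independent of $H_t$ and has law $\nu$ on $\mathcal X\subset\R^m$. The learner sees $X_t$, chooses an arm $I_t$, and receives a reward with mean $\mu_{I_t}(X_t)$. Let $T_i(n)$ count the plays of arm $i$ up to step $n$.

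Write $\mu_{i,\max}$ and $\mu_{i,\min}$ for the supremum and infimum of $\mu_i$. The problem is a \emph{Weak CMAB} if there is an arm $*$ such that
\[
\delta_i:=\mu_{*,\min}-\mu_{i,\max}-2(\mu_{i,\max}-\mu_{i,\min})>0\qquad\text{for all } i\ne *.
\]
The regret is
\[
\Reg(n)=\sup_{x\in\mathcal X}\Big(n\mu_*(x)-\sum_{j=1}^K\mu_j(x)\,\E T_j(n)\Big).
\]
If $|\mu_j|\le M$ for all $j$, then $\sum_jT_j(n)=n$ gives
\begin{equation}\label{eq:regret}
\Reg(n)\le 2M\sum_{t=1}^n\Prob(I_t\ne *).
\end{equation}

\section{Deep Upper Confidence Bound for CMAB}

Deep UCB1 first plays each arm $J$ times. At each later step $t$ it chooses an arm with the largest index
\[
U_i=F_i(X_t)+b_i+\epsilon_i,\qquad
b_i=\sqrt{\frac{2V_i+2\ln t}{\sqrt{s_i}}},\qquad
\epsilon_i=\mu_{i,\max}-\mu_{i,\min}+\epsilon .
\]
Here $s_i=T_i(t-1)$, the function $F_i$ is the current reward predictor, $V_i$ is the predicted variance at $X_t$, and $\epsilon$ is a constant. The dependence on $t$ is suppressed, and both $s_i$ and $F_i$ are determined by $H_t$. If $|V_i|\le M$ and $\ln t\ge2M$, then
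\begin{equation}\label{eq:bonus}
\frac{\ln t}{\sqrt{s_i}}\le b_i^2\le\frac{3\ln t}{\sqrt{s_i}} .
\end{equation}
The proof uses nothing else about the bonus.

Let $F_{i,s,t}$ be the predictor that arm $i$ uses at step $t$ if it has been played $s$ times, so that $F_i=F_{i,s_i,t}$. As in \cite{RF21}, it is a random function defined for each $J\le s<t$, whether or not that count occurs. We assume the following, for a constant $M$ and a sequence $\alpha_s\to0$.
\begin{itemize}
\item[(A1)] $F_{i,s,t}$ is the average of a nonrandom number $w\ge\sqrt s/2$ of independent networks $f_1,\dots,f_w$. These networks and the variance predictions take values in $[-M,M]$.
\item[(A2)] Each network satisfies $\E\int|f_k-\mu_i|^2\,d\nu\le\alpha_s$.
\item[(A3)] Each network satisfies $|\E f_k(x)-\mu_i(x)|\le\alpha_s$ for all $x\in\mathcal X$.
\end{itemize}

All three are premises of the analysis in \cite{RF21}. Condition (A1) covers both the $W_t=\sqrt t$ networks in the theorem there and the $\sqrt s$ networks in its proof, with either rounding. Condition (A2) is the regression guarantee quoted there from \cite[Theorem 16.3]{GKKW02}, with rate $c\sqrt{(\ln N)/N}$ for $N$ training samples. Condition (A3) is asserted, with the same rate, at the start of that proof. We need no rate in either condition.

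Two points about scope should be noted. First, (A3) is not displayed in the original theorem, but Section 5 shows that it does not follow from the regression guarantee and that the bound fails without it. Second, these conditions describe networks trained on independent samples. Neither \cite{RF21} nor this paper derives them for training contexts selected by the policy itself.

\section{Examples and Results}

The following examples show that neither (A2) nor (A3) can be dropped. They are not used in the proof. Both have two arms with $\mu_*=1$ and $\mu_2=0$, so that $\Reg(n)=\E T_2(n)$. We take $\epsilon=0$ and $w=\lfloor\sqrt s\rfloor$.

\paragraph{Without the bias condition.}
Let $\nu$ be uniform on $[0,1]$, let the rewards be Gaussian, and give each network its own $w$ independent samples. Start from the function $0$ for arm 2, and from $\max\{-1,\min\{1,2wx-3\}\}$ for arm $*$. Insert piecewise linear spikes, of total width at most $1/(2w^2)$, so that the function passes through the observed rewards clipped to $[-1,1]$. The result is a network with one hidden layer of $O(w)$ ramp units. It minimizes the squared training error among all functions bounded by $1$, and its integrated squared error is at most $10/w$. Thus (A1) and (A2) hold with $M=1$.

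However, $F_*=-1$ on a set of measure at least $1/w-1/(2w)\ge1/(2\sqrt t)$, while $F_2\ge-1$ everywhere. By \eqref{eq:bonus}, $s_*>9s_2$ implies $b_2>b_*$. So for large $t$,
\[
\Prob(I_t=2)\ge\frac{\Prob(s_*>9s_2)}{2\sqrt t}.
\]
If the regret were $o(\sqrt n)$, the numerator would tend to $1$ by Markov's inequality. Summing would then give $\Reg(n)\ge(1-o(1))\sqrt n$, a contradiction.

\paragraph{Without the mean square condition.}
This is the under-exploration effect of \cite{AMS09}. Take a single context, $V_i=0$ and $F_2=0$. Let the $k$th network of arm $*$ be $1+3\xi_k$, where $\xi_1,\xi_2,\dots$ are independent uniform signs. Then (A1) and (A3) hold with $M=4$. Put $\ell=\lceil\ln n\rceil$, with $n$ so large that $\ell^2\ge J$. With probability $2^{-\ell}$ the first $\ell$ signs are negative. In that case, once arm $*$ has $\ell^2$ plays, its index is at most $-2+\sqrt2<0$ through step $n$, and it is not chosen again. Hence $\Reg(n)\ge2^{-\ell}(n-\ell^2)$, which has order $n^{1-\ln2}$.

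\section{Regret Bounds Analysis}

The only outside result we need is the following classical inequality.

\begin{theorem}[{\cite[Theorem 2]{Hoe63}}]\label{thm:hoeffding}
Let $\bar Z$ be the average of $w$ independent random variables with values in $[-M,M]$. For every $u>0$,
\[
\Prob\big(|\bar Z-\E\bar Z|\ge u\big)\le2\exp\Big(-\frac{wu^2}{2M^2}\Big).
\]
\end{theorem}

It shows that a saturated arm is rarely mispredicted by more than a fixed fraction of the gap. If the optimal arm is saturated too, a wrong choice is therefore almost always an unsaturated one. If it is not, we only need its index to be high on half of the contexts, since these contexts lead to an unsaturated choice. This gives the main theorem of \cite{RF21}.

\begin{theorem}\label{thm:main}
Let $\mathcal X$ be compact, let each $\mu_i$ be continuous, and assume \textup{(A1)--(A3)}. On every Weak CMAB problem, for every $J\ge1$ and every $\epsilon$, Deep UCB1 satisfies
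\[
\Reg(n)=O(\ln^2n).
\]
\end{theorem}

In particular, the regret per step tends to zero. Compactness and continuity serve only to bound the $\mu_i$. Compared with the original argument, the proof has no confidence intervals, no sum over pairs of play counts, and no conditions on $J$ or $\epsilon$. Its one additional estimate is an exponential Markov bound based on (A2). The second example shows that any proof for general $M$ must use more than (A1) and (A3). The proof is given in the appendix.

\section{Conclusion}

The square logarithmic regret of Deep UCB1 follows from charging wrong choices to plays of unsaturated arms. The bonus need not cover the prediction error, and the variance network need only be bounded. It remains open here to find a training rule for which (A1)--(A3) hold on the data that the policy itself collects.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:main}]
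Enlarge $M$ so that $M\ge1$ and $|\mu_i|\le M$ for all $i$. Put $\eta=\frac14\min_{i\ne*}\delta_i$ and $A=48M^2/\eta^2$. Throughout, $t$ exceeds a sufficiently large constant $t_0$ that does not depend on $n$. Call arm $i$ \emph{saturated} if $\sqrt{s_i}\ge A\ln t$. By \eqref{eq:bonus}, such an arm has $b_i\le\eta$. Define the events
\begin{align*}
Y_t&=\{\text{the chosen arm is unsaturated}\},\\
E_t&=\{|F_i(X_t)-\mu_i(X_t)|>\eta\text{ for some saturated arm } i\},\\
D_t&=\Big\{\sqrt{s_*}\ge\frac{\ln t}{4M^2}\ \text{ and }\int|F_*-\mu_*|\,d\nu>\frac\eta2\Big\}.
\end{align*}

\emph{Wrong choices.} We claim that
\begin{equation}\label{eq:key}
\Prob(I_t\ne*)\le2\,\Prob(Y_t\cup E_t)+\Prob(D_t).
\end{equation}
Let $G_t=\{U_*\ge\mu_*(X_t)+\epsilon_*-\eta\}$. Outside $E_t$, every saturated arm $i\ne*$ has
\[
U_i\le\mu_i(X_t)+\epsilon_i+2\eta\le\mu_*(X_t)+\epsilon_*-2\eta
\]
by the Weak CMAB condition. So no such arm is chosen on $G_t\setminus E_t$. Now condition on $H_t$, which determines $D_t$ and the set of saturated arms, and suppose that $D_t$ fails.
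\begin{itemize}
\item If $*$ is saturated, then $G_t$ holds outside $E_t$. Hence $\{I_t\ne*\}\subset Y_t\cup E_t$.
\item If $*$ is unsaturated, then $G_t\subset Y_t\cup E_t$, and $\Prob(G_t\mid H_t)\ge1/2$. Indeed, if $\sqrt{s_*}<(\ln t)/(4M^2)$, then $b_*\ge2M$ by \eqref{eq:bonus} and $G_t$ is certain. Otherwise $\int|F_*-\mu_*|\,d\nu\le\eta/2$, so by Markov's inequality $|F_*-\mu_*|\le\eta$ on a set of $\nu$-measure at least $1/2$.
\end{itemize}
In both cases $\Prob(I_t\ne*\mid H_t)\le2\,\Prob(Y_t\cup E_t\mid H_t)$, which proves \eqref{eq:key}.

\medskip
\emph{The event $E_t$.} Fix $i$, $x$ and $s$ with $\sqrt s\ge A\ln t$. Since $t$ is large, (A3) bounds the bias of $F_{i,s,t}(x)$ by $\eta/2$. Theorem \ref{thm:hoeffding} with $w\ge\frac12A\ln t$ gives
\[
\Prob\big(|F_{i,s,t}(x)-\mu_i(x)|>\eta\big)\le2e^{-w\eta^2/(8M^2)}\le2t^{-3}.
\]
Summing over $i$ and $s<t$, the probability that some saturated arm errs by more than $\eta$ at $x$ is at most $2Kt^{-2}$. As $X_t$ is independent of $H_t$, it follows that $\Prob(E_t)\le2Kt^{-2}$.

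\medskip
\emph{The event $D_t$.} Fix $s$ with $\sqrt s\ge(\ln t)/(4M^2)$, so that $F_{*,s,t}$ averages $w\ge(\ln t)/(8M^2)$ networks $f_k$. The errors $Z_k=\int|f_k-\mu_*|\,d\nu$ are independent, lie in $[0,2M]$, and have $\E Z_k\le\sqrt{\alpha_s}$ by (A2). Put $\lambda=2(1+24M^2)/\eta$. By convexity, and since $t$ is large, $\E e^{\lambda Z_k}\le1+e^{2M\lambda}\sqrt{\alpha_s}\le e$. The triangle and Markov inequalities give
\[
\Prob\Big(\int|F_{*,s,t}-\mu_*|\,d\nu>\frac\eta2\Big)
\le\Prob\Big(\sum_{k=1}^wZ_k>\frac{w\eta}2\Big)
\le e^{w-\lambda w\eta/2}=e^{-24M^2w}\le t^{-3}.
\]
Summing over $s<t$ yields $\Prob(D_t)\le t^{-2}$.

\medskip
\emph{Counting.} An arm that is unsaturated at a step $t\le n$ has fewer than $A^2\ln^2n$ earlier plays. So at most $K\lceil A^2\ln^2n\rceil$ of the events $Y_t$ with $t\le n$ occur. Summing \eqref{eq:key},
\[
\sum_{t=1}^n\Prob(I_t\ne*)\le t_0+2K\lceil A^2\ln^2n\rceil+(4K+1)\frac{\pi^2}6 ,
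\]
and \eqref{eq:regret} completes the proof.
\end{proof}

\end{document}
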